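\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\lc}{\mathrm{lc}}

\title[A short proof for a constrained martingale transport]
{A short proof of optimality for a one-sided constrained martingale transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

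\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Bayraktar and Zhang.
For each $k\geq1$, among the martingale couplings of $\Unif[-1,1]$ and
$\Unif[-2,2]$ with $Y\geq X-k$, one two-graph coupling minimizes
$\E[h(Y-X)]$ for all $C^1$ costs with convex derivative. The original proof
treats $1<k<2$ and $2\leq k<3$ separately. In the first range it relies on
numerical bounds for logarithms and on the positivity of explicit
polynomials. Here one construction and one dual argument cover $1<k\leq3$,
and a comparison of the dual potential with its tangent line at two points
replaces those estimates. The formulas for the optimal maps are recovered in
every regime.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

We revisit the problem
\[
 \inf\E[h(Y-X)],\qquad
 X\sim\Unif[-1,1],\quad Y\sim\Unif[-2,2],\quad
 \E[Y\mid X]=X,\quad Y\geq X-k,
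\]
in which $h\in C^1([-3,3])$ and $h'$ is convex. Bayraktar and Zhang
\cite{BZ} showed that it is feasible precisely for $k\geq1$, and that one
coupling $\pi_k$ is then optimal for every such $h$. We give a simpler proof
of their theorem, including the description of $\pi_k$.

Under $\pi_k$, a source $x$ moves down to $D(x)=x-v(x)$ or up to
$U(x)=x+w(x)$. For $1<k<3$, the sources to the right of $b=k-2$ use the
largest permitted downward jump, $v=k$. The other sources fill the rest of
the target law along nested intervals. It is enough to prove optimality for
the costs $\frac12(r-\tau)_+^2$, and for these the task is to show that a
dual gap $G(x,y)$ is nonnegative when $y\geq x-k$.

The difficulty is that $w$ is not monotone when $k$ is close to $1$. Sign
considerations then leave open a negative minimum of $G(x,\cdot)$ at a target
$y=U(t)$ with $v(t)<\tau<w(t)$. The proof in \cite[Section~4.2]{BZ}, the only
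one we know of, rules this out by following $x\mapsto G(x,y)$ through several
ranges of $x$. It depends on \cite[Lemma~4.6]{BZ}, which confines $k$ to
$(1,67/50)$ by numerical bounds and reduces an exponential inequality to the
signs of polynomials of degree up to eight.

We keep $x$ fixed instead. On the window $[x-k,x+\tau]$ the cost vanishes, so
$G(x,\cdot)$ is an affine function minus the dual potential $\psi$. If the
minimum is attained at an interior point $y$, then $\psi$ lies below its
tangent at $y$ throughout the window. We show in Lemma~\ref{lem:tangent} that
$\psi$ lies strictly above this tangent at
\[
 y_-=D(t)\qquad\text{and}\qquad y_+=D(t)+k+\tau .
\]
These points are on opposite sides of $y$, and their distance is the length
of the window. The window therefore contains one of them, which is a
contradiction. The inequality at $y_-$ follows from the equalities on the
support. At $y_+$, an elementary estimate (Lemma~\ref{lem:key}) gives a lower
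bound that is a positive multiple of $(\tau-v(t))(w(t)-\tau)$.

The other steps also become shorter. One monotone scalar equation constructs
$\pi_k$ for all $1<k\leq3$ (Proposition~\ref{prop:construction}), and the
formulas of \cite{BZ} are read off afterwards
(Proposition~\ref{prop:formulas}). The dual functions come from a scalar
linear differential equation. We need no measure-valued Volterra equation, no
stochastic-order bounds, and no appeal to the unconstrained theory for
$k\geq3$.

Several ingredients are taken from \cite{BZ}, although we prove them here.
These are the coupling and the idea of building it from $[b,1]$ first, the
reduction to truncated quadratic costs, and the dual functions with their
averaging structure. So are the sign arguments that lead to the case
$v(t)<\tau<w(t)$. What is new is the two-point argument, the estimate
\eqref{eq:key} behind it, and the common treatment of all $1<k\leq3$.

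Martingale transport arose from model-independent pricing; see \cite{BHP}.
Without the constraint, the optimizer for the present costs is the
left-curtain coupling of Beiglb\"ock and Juillet \cite{BJ}; see also
\cite{BHT,HT,HN}. Henry-Labord\`ere and Touzi \cite{HT} found its differential
equations and dual functions, and on $[-1,b]$ ours have the same form. The
sliding interval of quantiles in Section~\ref{sec:left} is in the spirit of
the description of shadows of atoms in \cite{BJ}, and \cite{BZ} uses it to
prove uniqueness of the maps. Existence and duality under general domain
constraints are studied in \cite{BZZ}.

Section~\ref{sec:problem} contains the theorem and its reduction to
$1<k\leq3$. The coupling is built in Section~\ref{sec:construction} and shown
to be optimal in Section~\ref{sec:optimality}.
Section~\ref{sec:conclusion} records where the uniform marginals are used.

\section{The problem and main result}\label{sec:problem}

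Let $\mu=\Unif[-1,1]$ and $\nu=\Unif[-2,2]$. For $k>0$, let $\M_k$ be the set
of laws of pairs $(X,Y)$ with $X\sim\mu$, $Y\sim\nu$, $\E[Y\mid X]=X$, and
$Y\geq X-k$ almost surely. Let $\Hc$ be the class of $h\in C^1([-3,3])$ with
convex derivative, and set
\[
 V_k(h):=\inf_{\pi\in\M_k}\int h(y-x)\,\pi(\mathrm dx,\mathrm dy).
\]
For Borel maps with $D(x)<x<U(x)$ on $(-1,1]$, we write
\[
 v(x):=x-D(x),\qquad w(x):=U(x)-x,\qquad
 p:=\frac{w}{v+w},\qquad q:=\frac{v}{v+w}.
\]
The associated \emph{two-graph coupling} draws $X$ from $\mu$ and sends it to
$D(X)$ or $U(X)$ with probabilities $p(X)$ and $q(X)$. It always satisfies
$\E[Y\mid X]=X$. The maps
\begin{equation}\label{eq:lc}
 D_{\lc}(x)=-\frac{x+3}{2},\qquad U_{\lc}(x)=\frac{3x+1}{2}
\end{equation}
give the left-curtain coupling of $\mu$ and $\nu$. This is the name in
\cite[Theorem~1.5]{BJ} for the unique martingale coupling under which no
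source sends mass strictly between two targets of a smaller source.

\begin{theorem}[{Bayraktar--Zhang \cite[Theorem~2.1]{BZ}}]\label{thm:main}
One has $\M_k\neq\varnothing$ if and only if $k\geq1$. For each $k\geq1$, a
single two-graph coupling $\pi_k\in\M_k$ attains $V_k(h)$ for all $h\in\Hc$.
Under $\pi_1$ one has $Y=X\pm1$ with equal probabilities, so that
$V_1(h)=[h(-1)+h(1)]/2$. For $k>1$ the maps are as follows.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $1<k<2$, they are given by \eqref{eq:tail} and
 \eqref{eq:middle}--\eqref{eq:LR}, and each scalar equation involved has
 exactly one admissible solution.
\item If $2\leq k<3$, they equal \eqref{eq:lc} on $[-1,2k-5]$ and have the
 closed parametrizations \eqref{eq:tail} and \eqref{eq:middle} elsewhere.
\item If $k\geq3$, they are the left-curtain maps \eqref{eq:lc}.
\end{enumerate}
For $1<k<3$ and $b=k-2$, the map $U$ is strictly increasing on $[-1,1]$, while
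$D$ is strictly decreasing on $[-1,b]$ and equals $x-k$ on $[b,1]$.
\end{theorem}

Optimality needs to be checked only for the costs
\begin{equation}\label{eq:hinge}
 h_\tau(r):=\tfrac12(r-\tau)_+^2,\qquad \tau\in\R.
\end{equation}
To see this, let $h\in\Hc$. The piecewise linear interpolants of $h'$ converge
uniformly to $h'$, and each is an affine function plus a finite nonnegative
combination of the functions $(r-\tau)_+$. Hence $h$ is a uniform limit of
costs $P+\sum_ic_ih_{\tau_i}$ with $P$ quadratic and $c_i\geq0$. The term $P$
has the same integral under all couplings in $\M_k$, because
\begin{equation}\label{eq:moments}
 \E[Y-X]=0,\qquad \E[(Y-X)^2]=\E[Y^2]-\E[X^2]=1.
\end{equation}
A common minimizer for the costs \eqref{eq:hinge} is thus a minimizer for $h$.

\subsection{Feasibility and the endpoint cases}

Since $Y-X\geq-3$ for any coupling, $\M_k=\M_3$ when $k\geq3$, and we put
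$\pi_k=\pi_3$ in that range. The next proposition leaves only $1<k\leq3$.

\begin{proposition}[The range $k\leq1$]\label{prop:endpoint}
If $k<1$, then $\M_k$ is empty. The coupling $\pi_1$ belongs to $\M_1$ and
attains $V_1(h)$ for all $h\in\Hc$.
\end{proposition}

\begin{proof}
For $k<1$, the bound $Y\geq-1-k>-2$ contradicts $Y\sim\nu$. Under $\pi_1$,
the law of $Y$ is the average of $\Unif[-2,0]$ and $\Unif[0,2]$, which is
$\nu$.

Take any coupling in $\M_1$ and put $Z=Y-X\geq-1$. If $\tau\leq-1$, then
$\E h_\tau(Z)$ is fixed by \eqref{eq:moments}. If $\tau\geq1$, then $\pi_1$
has cost zero. If $|\tau|<1$, then \eqref{eq:moments} and the Cauchy--Schwarz
inequality give
\[
 1-\tau=\E[(Z-\tau)(Z+1)]\leq\E[(Z-\tau)_+(Z+1)]
 \leq2\sqrt{\E h_\tau(Z)},
\]
with equality under $\pi_1$.
\end{proof}

\section{Construction of the couplings}\label{sec:construction}

From now on, $1<k\leq3$ and $b=k-2$. We define the maps on $[b,1]$ and then on
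$[-1,b]$, prove two lemmas on the displacements, and derive the explicit
formulas.

\subsection{Transport from \texorpdfstring{$[b,1]$}{[b,1]} and residual measures}

For $-k\leq\delta\leq1$, let
\[
 z(\delta):=2-\delta+2k\log\frac{k-1}{k-\delta},
 \qquad\text{so that}\qquad z'(\delta)=\frac{k+\delta}{k-\delta}.
\]
This function is strictly increasing and $z(1)=1$. The inequality
$\log(1-1/k)<-1/k-1/(2k^2)$ gives $z(0)<-1/k<b$. Also
$z(3-2k)=2k-1-2k\log3<-1<b$. Hence $z(\delta_b)=b$ has a unique solution, and
$\delta_b>\max\{0,3-2k\}$. Define the maps on $[b,1]$ by
\begin{equation}\label{eq:tail}
 x=z(\delta),\qquad D(x)=x-k,\qquad U(x)=x+\delta,
 \qquad \delta_b\leq\delta\leq1.
\end{equation}
Then $U(1)=2$ and $U(b)=b+\delta_b>1-k$. On this interval $v=k$,
$0<w\leq1$, and
\begin{equation}\label{eq:tail-ode}
 w'=\frac{k-w}{k+w}=1-2p>0,\qquad U'=2q.
\end{equation}

By \eqref{eq:tail-ode}, the upper branch produces density $1/4$ on
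$[U(b),2]$. The lower branch produces density $p(y+k)/2$ on $[-2,1-k]$. The
unused part $\bar\nu$ of $\nu$ therefore lives on $[-2,U(b)]$ and has density
\begin{equation}\label{eq:residual}
 \bar r(y)=
 \begin{cases}
  \frac14w'(y+k),&-2<y<1-k,\\[2pt]
  \frac14,&1-k<y<U(b).
 \end{cases}
\end{equation}
This density lies between a positive constant and $1/4$. It is continuous and
nonincreasing on each of the two intervals; the first is empty if $k=3$. We
have removed a martingale transport, so $\bar\nu$ has the same mass and first
moment as $\bar\mu:=\mu|_{[-1,b]}$.

\subsection{Transport from \texorpdfstring{$[-1,b]$}{[-1,b]}}\label{sec:left}

Let $Q:[-1,b]\to[-2,U(b)]$ be the increasing homeomorphism that carries
$\bar\mu$ to $\bar\nu$. For $-1<x\leq b$ and $0\leq\ell\leq b-x$, set
\[
 \Phi(x,\ell):=\int_{-1}^x\bigl(Q(s+\ell)-s\bigr)\dd s.
\]
The restriction of $\bar\nu$ to $[Q(-1+\ell),Q(x+\ell)]$ has the same mass as
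$\mu|_{[-1,x]}$. The first moments agree when $\Phi(x,\ell)=0$.

\begin{proposition}[Construction for $1<k\leq3$]\label{prop:construction}
For each $x\in(-1,b]$, the function $\Phi(x,\cdot)$ has exactly one zero
$\ell(x)$. Put
\begin{equation}\label{eq:left-maps}
 D(x):=Q(-1+\ell(x)),\qquad U(x):=Q(x+\ell(x)),\qquad D(-1)=U(-1):=-1.
\end{equation}
Together with \eqref{eq:tail}, this defines continuous maps on $[-1,1]$, with
$v,w>0$ on $(-1,1]$. The map $U$ is strictly increasing, $D$ is strictly
decreasing on $[-1,b]$, and the two-graph coupling $\pi_k$ belongs to $\M_k$.
\end{proposition}

\begin{proof}
Except at one point, $Q'=1/(2\bar r(Q))\geq2$ on $(-1,b)$. Thus $Q(s)-s$ is
strictly increasing. Its integral over $[-1,b]$ is zero, that is,
$\Phi(b,0)=0$. For $-1<x<b$ it follows that
\[
 \Phi(x,0)<0,\qquad
 \Phi(x,b-x)>\int_{b-x-1}^b\bigl(Q(s)-s\bigr)\dd s>0.
\]
The function $\Phi$ is $C^1$, with $\partial_x\Phi=Q(x+\ell)-x$ and
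$\partial_\ell\Phi=Q(x+\ell)-Q(-1+\ell)>0$. So the zero $\ell(x)$ exists and
is unique.

The integrand in $\Phi(x,\ell(x))=0$ is strictly increasing. It is therefore
negative at $s=-1$ and positive at $s=x$, which says that $D(x)<-1$ and
$U(x)>x$. By the implicit function theorem, $\ell$ is $C^1$ on $(-1,b)$, and
\begin{equation}\label{eq:ell}
 \ell'=-p<0,\qquad (x+\ell)'=q>0.
\end{equation}
This gives the monotonicity. As $x\uparrow b$ we have $\ell(x)\to0$, so the
maps join \eqref{eq:tail} continuously. As $x\downarrow-1$ we have
$U-D\to0$ with $D<-1<U$, so both maps tend to $-1$.

By \eqref{eq:ell}, the map $x\mapsto-1+\ell(x)$ carries $p\bar\mu$ to the part
of $\bar\mu$ left of $Q^{-1}(-1)$, and $x\mapsto x+\ell(x)$ carries $q\bar\mu$
to the remaining part. Applying $Q$ shows that the sources in $[-1,b]$ have
target measure $\bar\nu$. They satisfy the constraint because
$D(x)\geq-2\geq x-k$.
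\end{proof}

Define the continuous map $\sigma:[-2,2]\to[-1,1]$ by
\[
 \sigma(D(x))=x\quad(-1\leq x\leq b),\qquad
 \sigma(U(x))=x\quad(-1\leq x\leq1).
\]
Thus $\sigma(y)$ is the first source with target $y$. Put
$a:=\sigma(1-k)\in[-1,b]$. The point $1-k$ lies outside $[D(x),U(x)]$ for
$x<a$, and in its interior for $a<x\leq b$. The maps are $C^1$ on $(-1,a)$,
$(a,b)$, and $(b,1)$. Derivatives in the source variable are always taken on
these intervals, and integrated statements extend by continuity. For $x<b$,
\eqref{eq:ell} gives
\begin{equation}\label{eq:balance}
 2\bar r(D)D'=-p,\qquad 2\bar r(U)U'=q.
\end{equation}
Combining this with \eqref{eq:tail-ode} and \eqref{eq:residual}, we obtain
\begin{equation}\label{eq:U-prime}
 U'\geq2q,\qquad w'\geq1-2p=\frac{v-w}{v+w},
 \qquad\text{with equality for }x>a.
\end{equation}
Note also that $v$ is nondecreasing on $[-1,1]$, with $0\leq v\leq k$.

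\subsection{The displacements}

If $t\in[-1,b]$ and $D(t)\leq1-k$, let
\[
 t^+:=D(t)+k\in[b,1].
\]
This is the source in $[b,1]$ with the same lower target as $t$. It is
defined for $t$ in an interval containing $[a,b]$, and $b^+=b$.

\begin{lemma}[The upper displacement]\label{lem:w}
The function $w$ is increasing on $[-1,a]$ and on $[b,1]$. Whenever $t^+$ is
defined,
\begin{equation}\label{eq:partner}
 w(t^+)-w(t)\geq b-t,\qquad\text{with equality for }t\in[a,b].
\end{equation}
\end{lemma}

\begin{proof}
For $-1<x<a$, the density $\bar r$ is nonincreasing on $[D,U]$. Hence
\[
 2(v+w)\bar r(U)\leq2\bar\nu([D,U])=x+1<v,
\]
and \eqref{eq:balance} gives $U'>1$. On $[b,1]$, use \eqref{eq:tail-ode}.
Next, \eqref{eq:residual} and \eqref{eq:balance} give
\begin{equation}\label{eq:delta-prime}
 \frac{\mathrm d}{\mathrm dt}\,w(t^+)=4\bar r(D(t))D'(t)=-2p(t).
\end{equation}
By \eqref{eq:U-prime}, the derivative of $w(t^+)-w(t)$ is at most $-1$, and
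equals $-1$ on $(a,b)$. Integrate from $t$ to $b$.
\end{proof}

\begin{lemma}[An identity and an estimate]\label{lem:key}
For $t\in[a,b]$, put $\delta=w(t^+)$ and $\eta=U(t^+)=z(\delta)+\delta$. Then
\begin{gather}
 (k-\delta)(\eta+2)=k^2-w(t)^2,\label{eq:identity}\\
 4\int_t^bp(s)\bigl(k-v(s)\bigr)\dd s\leq\bigl(k-v(t)\bigr)\bigl(k-w(t)\bigr).
 \label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
We regard $v,w,p,\delta,\eta$ as functions of $t$. By \eqref{eq:partner},
$\delta-w=b-t$, so $w\leq\delta\leq1<k$. Since $\eta=t-v+k+\delta$, and by
\eqref{eq:delta-prime},
\[
 \eta+2=(k+w)+(k-v),\qquad \delta'=-2p,\qquad \eta'=-\frac{4kp}{k-\delta}.
\]
The left side of \eqref{eq:identity} thus has derivative
$2p(\eta+2)-4kp=2p(w-v)$, which equals $-2ww'$ by \eqref{eq:U-prime}. The two
sides agree at $t=b$. This proves \eqref{eq:identity}.

Let $N=(k-v)(k-w)$. Subtracting \eqref{eq:identity} from
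$(k-w)(\eta+2)=k^2-w^2+N$, and then dividing by \eqref{eq:identity}, we get
\[
 N=(b-t)(\eta+2),\qquad \frac{b-t}{k-\delta}=\frac{k-v}{k+w}.
\]
Therefore
\[
 -N'=(\eta+2)+\frac{4k}{k+w}\,p\,(k-v)
 \geq2(k-v)+2p(k-v)\geq4p(k-v).
\]
Since $N(b)=0$, integration gives \eqref{eq:key}.
\end{proof}

\subsection{Explicit formulas}

The next proposition supplies the descriptions in Theorem~\ref{thm:main}. It
is not used in the proof of optimality.

\begin{proposition}[The maps in each regime]\label{prop:formulas}
Let $\delta_0:=w(a^+)$ and
$W(\delta):=\sqrt{k^2-(k-\delta)(z(\delta)+\delta+2)}$. On $[a,b]$ the maps
are parametrized by
\begin{equation}\label{eq:middle}
 x=b-\delta+W(\delta),\qquad D=z(\delta)-k,\qquad U=b-\delta+2W(\delta),
 \qquad\delta_b\leq\delta\leq\delta_0.
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item If $2\leq k\leq3$, then $a=2k-5$, $\delta_0=1$, and the maps equal
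 \eqref{eq:lc} on $[-1,a]$.
\item If $1<k<2$, then $a=-(1+\delta_0)/2$, and $\delta_0$ is the only solution
 in $(\delta_b,1)$ of
 \begin{equation}\label{eq:delta-zero}
  \int_\delta^1\bigl(z(s)-k\bigr)\dd s=\frac{(1+\delta)^2}{4}-1.
 \end{equation}
 For $-1<x\leq a$, one has $D(x)=z(L)-k$ and $U(x)=z(R)-k$, where $(L,R)$ is
 the only solution of
 \begin{equation}\label{eq:LR}
  R-L=2(x+1),\qquad \int_L^R\bigl(z(s)-k\bigr)\dd s=x^2-1,
  \qquad \delta_b\leq L<R\leq1.
 \end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
As $x$ runs through $[a,b]$, the parameter $\delta=w(x^+)$ decreases strictly
from $\delta_0$ to $\delta_b$, and $D(x)+k=x^+=z(\delta)$. By
\eqref{eq:identity}, $w(x)=W(\delta)$. Now \eqref{eq:partner} gives
\eqref{eq:middle}.

(a) Here $D(a)=1-k$, so $a^+=1$ and $\delta_0=1$. For $-1<x\leq a$, the map $Q$
is affine with slope $2$ on $[-1+\ell(x),x+\ell(x)]$. Hence $U-D=2(x+1)$, and
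$\Phi=0$ reads $U+D=x-1$. This is \eqref{eq:lc}, and $D(a)=1-k$ gives
$a=2k-5$.

(b) Here $U(a)=1-k$ and $-1<a<b$. By \eqref{eq:residual},
$\bar\nu([-2,z(\delta)-k])=(\delta-\delta_b)/4$, so
\[
 Q\bigl(-1+(\delta-\delta_b)/2\bigr)=z(\delta)-k,
 \qquad\delta_b\leq\delta\leq1.
\]
The substitution $L=\delta_b+2\ell$, $R=L+2(x+1)$ therefore matches the
solutions $(x,L,R)$ of \eqref{eq:LR} with the zeros $(x,\ell)$ of $\Phi$ for
which $Q(x+\ell)\leq1-k$. By Proposition~\ref{prop:construction}, there is one
solution for each $x\in(-1,a]$ and none for other $x$. Moreover, $R=1$ exactly
when $x=a$, and then $L=\delta_0\in(\delta_b,1)$. Finally, for
$(L,R)=(\delta,1)$, the equations in \eqref{eq:LR} reduce to
$x=-(1+\delta)/2$ and \eqref{eq:delta-zero}.
\end{proof}

\begin{remark}[Comparison of notation]
For $1<k<2$, these are the equations of \cite[Section~3.3]{BZ}, where $a$ is
called $x_0$ and $W^2$ is written in expanded form. For $2\leq k<3$, take
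$\eta=z(\delta)+\delta$ as the parameter and put
$E:=k-\delta=(k-1)e^{(2-\eta)/(2k)}$. Then $W^2=k^2-(\eta+2)E$, and
\eqref{eq:middle} becomes $x=E-2+W$, $D=E+\eta-2k$, $U=E-2+2W$, as in
\cite[Section~3.2]{BZ}.
\end{remark}

\section{Optimality}\label{sec:optimality}

Fix $\tau\in\R$ and let $h=h_\tau$, so that $h'(r)=(r-\tau)_+$. We construct
continuous functions $\phi,\psi,F$ whose gap
\begin{equation}\label{eq:gap}
 G(x,y):=h(y-x)-\phi(x)-\psi(y)+F(x)(y-x)
\end{equation}
vanishes on the graphs of $D$ and $U$ and is nonnegative for
$y\in I_k(x):=[-2,2]\cap[x-k,\infty)$.

\subsection{The dual functions}

We require $F(-1)=\psi(-1)=0$ and, writing $S=F'$,
\begin{align}
 \psi'(y)&=h'\bigl(y-\sigma(y)\bigr)+F(\sigma(y)),&&-2\leq y\leq2,
 \label{eq:psi}\\
 \bigl(v(x)+w(x)\bigr)S(x)&=\psi'(U(x))-\psi'(D(x)),&&-1<x\leq1.
 \label{eq:S}
\end{align}
This system is solved in two stages. For $x\leq b$, substituting
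\eqref{eq:psi} into \eqref{eq:S} gives
\begin{equation}\label{eq:S-left}
 S(x)=\frac{1}{v(x)+w(x)}\int_{-v(x)}^{w(x)}\1_{\{r>\tau\}}\dd r,
\end{equation}
which defines $F$ on $[-1,b]$. For $x\geq b$, put $\alpha=\sigma(x-k)$ and
$\zeta=x-k-\alpha$. Then $\alpha\leq b$, because $x-k\leq1-k<U(b)$. The same
substitution gives
\begin{equation}\label{eq:S-right}
 \bigl(k+w(x)\bigr)F'(x)=h'(w(x))-h'(\zeta)+F(x)-F(\alpha).
\end{equation}
As $F(\alpha)$ is already known, this is a linear differential equation with
continuous coefficients, and it extends $F$ to $[-1,1]$. The two formulas
agree at $b$, so $S$ is bounded and continuous on $(-1,1]$. Now \eqref{eq:psi}
defines $\psi\in C^1([-2,2])$, and we choose $\phi$ so that $G(x,U(x))=0$.

By \eqref{eq:psi},
\begin{equation}\label{eq:Gy}
 \partial_yG(x,y)=h'(y-x)+F(x)-\psi'(y)
 =\int_{\sigma(y)}^x\bigl(S(s)-\1_{\{y-s>\tau\}}\bigr)\dd s.
\end{equation}
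This vanishes at $y=U(x)$, and also at $y=D(x)$ when $x\leq b$.
Differentiating $G(x,y)=G(x,y)-G(x,U(x))$, in which $\phi$ cancels, we
therefore get
\begin{equation}\label{eq:Gx}
 \partial_xG(x,y)=h'(w(x))-h'(y-x)-S(x)\bigl(U(x)-y\bigr).
\end{equation}

\begin{lemma}[Equality on the lower graph]\label{lem:contact}
For every $x\in[-1,1]$, one has $G(x,D(x))=0$.
\end{lemma}

\begin{proof}
Since $\psi'(U)=h'(w)+F$, equations \eqref{eq:S}, \eqref{eq:Gy}, and
\eqref{eq:Gx} show that $\partial_xG+\partial_yG=0$ at $(x,D(x))$. So
$G(x,D(x))$ has derivative $(D'(x)-1)\,\partial_yG(x,D(x))$. The second factor
is zero for $x<b$, and the first is zero for $x>b$. The claim holds at $x=-1$,
where $D=U$, and hence everywhere.
\end{proof}

\begin{lemma}[Bounds on $S$]\label{lem:S}
For $-1<x\leq1$, one has $0\leq S(x)\leq\1_{\{w(x)>\tau\}}$.
\end{lemma}

\begin{proof}
For $x\leq b$ this is clear from \eqref{eq:S-left}. Fix $x_1\in(b,1]$, put
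$c=\1_{\{w(x_1)>\tau\}}$, and let $x\in[b,x_1]$. By the definition of
$\alpha$, we have $D(\alpha)\leq x-k\leq U(\alpha)$. Every $s\in[\alpha,b]$
thus satisfies $D(s)\leq x-k$, that is, $s^+\leq x$. Lemma~\ref{lem:w} gives
\[
 w(s)\leq w(s^+)\leq w(x)\leq w(x_1).
\]
Hence $0\leq S\leq c$ on $(\alpha,b)$ and at $b$, and
$\zeta\leq w(\alpha)\leq w(x)$. Write \eqref{eq:S-right} as
\[
 S(x)=\frac{1}{k+w(x)}\left(\int_\zeta^{w(x)}\1_{\{r>\tau\}}\dd r
 +\int_\alpha^bS(s)\dd s+\int_b^xS(s)\dd s\right).
\]
The three intervals have total length $k+w(x)$, so this is an average. The
first two integrands take values in $[0,c]$. If the maximum of $S$ on
$[b,x_1]$ exceeded $c$, then at the first point $x$ where it is attained,
$S(x)$ would be an average of strictly smaller numbers. A negative minimum is
impossible for the same reason. Thus $0\leq S(x_1)\leq c$.
\end{proof}

\subsection{Comparison with a tangent line}

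The following lemma is the main step. It concerns $\psi$ alone.

\begin{lemma}[Two test points]\label{lem:tangent}
Let $y\in(-2,2)$ and $t=\sigma(y)$, and suppose that $y-t>\tau$. Put
\[
 \Delta(u):=\psi(u)-\psi(y)-\psi'(y)(u-y).
\]
Then at least one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item $\Delta\geq0$ on $[y,y+\varepsilon]$ for some $\varepsilon>0$.
\item There are points $y_-<y<y_+$ in $[-2,2]$ with $y_+-y_-=k+\tau$ and
 $\Delta(y_\pm)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1. The convex cases.}
Alternative (a) holds if $\psi'$ is nondecreasing just to the right of $y$.
For $u$ near $y$, \eqref{eq:psi} reads
$\psi'(u)=u-\tau-\sigma(u)+F(\sigma(u))$. If $y<-1$, this is increasing, since
$\sigma$ decreases there and $S\leq1$.

If $y\geq-1$, then $y=U(t)$, $w(t)>\tau$, and
$\psi'(U(s))=F(s)+w(s)-\tau$ for $s$ near $t$. When $t\notin[a,b)$, both $F$
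and $w$ are nondecreasing just to the right of $t$, by Lemmas~\ref{lem:S}
and~\ref{lem:w}. When $t\in[a,b)$, equations \eqref{eq:S-left} and
\eqref{eq:U-prime} give, just to the right of $t$,
\[
 (v+w)(F+w)'=\bigl(w-\max\{\tau,-v\}\bigr)+(v-w)=v-\max\{\tau,-v\}.
\]
This is nonnegative if $v(t)\geq\tau$, because $v$ is nondecreasing. It
remains to prove (b) when
\begin{equation}\label{eq:critical}
 y=U(t),\qquad a\leq t<b,\qquad 0\leq v(t)<\tau<w(t).
\end{equation}
Write $v_0=v(t)$ and $w_0=w(t)$, and set
\[
 y_-:=D(t),\qquad y_+:=t^++\tau=y_-+k+\tau.
\]
Lemma~\ref{lem:w} gives $\tau<w_0\leq w(t^+)<k$. Hence $y_+<U(t^+)\leq2$ and
\[
 \lambda:=y_+-y=(k-w_0)+(\tau-v_0)>0.
\]

\medskip\noindent\emph{2. The left point.}
The function $G(t,\cdot)$ vanishes at $y_-$ and $y$, and its derivative
vanishes at $y$. Since $\psi(u)$ and $h(u-t)-G(t,u)$ differ by an affine
function of $u$,
\[
 \Delta(y_-)=h(-v_0)-h(w_0)+h'(w_0)(v_0+w_0)
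 =\int_{-v_0}^{w_0}\bigl(h'(w_0)-h'(r)\bigr)\dd r>0.
\]

\medskip\noindent\emph{3. The right point.}
Let $t\leq s\leq t^+$. Then $D(s)\leq D(t)\leq-1\leq\sigma(D(s))\leq s$. As
$\tau>0$, \eqref{eq:psi} gives $\psi'(D(s))=F(\sigma(D(s)))\leq F(s)$. By
\eqref{eq:S}, we conclude that $(v+w)S\geq(w-\tau)_+$ on $[t,t^+]$. Put
$m=\min\{w,\tau\}$. Adding $(v+w)w'=v-w$ and multiplying by $k$ gives
\[
 k(v+w)(F+w)'\geq k(v-m)=v(k-m)-m(k-v)\geq v(k-\tau)-w(k-v).
\]
Since $U'=2q$ here, this means that
\[
 k(F+w)'\geq\frac{k-\tau}{2}\,U'-p(k-v).
\]
The function $p(k-v)$ is nonnegative and vanishes on $[b,1]$, so
\eqref{eq:key} bounds its integral over $[t,s]$. Also
$\psi'(U(s))\geq F(s)+w(s)-\tau$, with equality at $s=t$. Integrating from $t$
to $s$ and writing $u=U(s)$, we obtain
\[
 k\bigl(\psi'(u)-\psi'(y)\bigr)
 \geq\frac{k-\tau}{2}(u-y)-\frac{(k-v_0)(k-w_0)}{4},
 \qquad y\leq u\leq U(t^+).
\]
A second integration, over $[y,y_+]$, yields
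\[
 k\Delta(y_+)\geq\frac\lambda4\Bigl[(k-\tau)\lambda-(k-v_0)(k-w_0)\Bigr]
 =\frac\lambda4\,(\tau-v_0)(w_0-\tau).
\]
This is positive by \eqref{eq:critical}.
\end{proof}

\subsection{The dual inequality}

\begin{theorem}[Nonnegativity of the gap]\label{thm:dual}
Let $1<k\leq3$ and $\tau\in\R$. Then $G(x,y)\geq0$ for all $x\in[-1,1]$ and
$y\in I_k(x)$.
\end{theorem}

\begin{proof}
Fix $x$, and suppose that the minimum of $G(x,\cdot)$ on $I_k(x)$ is negative.
Let $y$ be the largest minimizer, and put $t=\sigma(y)$.

\medskip\noindent\emph{1. Location of $y$.}
We read off the sign of $\partial_yG(x,u)$, for $u\in I_k(x)$, from the
integral in \eqref{eq:Gy}.
\begin{itemize}[leftmargin=2em]
\item If $u>U(x)$, then $\sigma(u)>x$, and $u-s\geq w(s)$ for
 $x<s<\sigma(u)$. Lemma~\ref{lem:S} gives $S(s)\leq\1_{\{u-s>\tau\}}$, so
 $\partial_yG(x,u)\geq0$.
\item If $u<D(x)$, then $x<\sigma(u)\leq b$, and $u-s\leq-v(s)$ for
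 $x<s<\sigma(u)$. Formula \eqref{eq:S-left} gives
 $S(s)\geq\1_{\{u-s>\tau\}}$, so $\partial_yG(x,u)\leq0$.
\item If $D(x)\leq u\leq U(x)$, then $\sigma(u)\leq x$. If also
 $u\geq x+\tau$, the indicator equals $1$ for $s<x$, so
 $\partial_yG(x,u)\leq0$.
\end{itemize}
Since $G(x,\cdot)$ vanishes at $D(x)$ and $U(x)$, it follows that
\[
 D(x)<y<U(x),\qquad y<x+\tau.
\]
In particular, $t\leq x$ and $\partial_yG(x,y)=0$.

\medskip\noindent\emph{2. The case $y-t\leq\tau$.}
Now \eqref{eq:Gy} reads $\int_t^xS(s)\dd s=0$, so $S=0$ on $(t,x)$. For $s$ in
this interval, $y\leq U(s)$, and \eqref{eq:Gx} gives
$\partial_xG(s,y)=h'(w(s))-h'(y-s)\geq0$. Thus $G(x,y)\geq G(t,y)=0$, a
contradiction.

\medskip\noindent\emph{3. The case $y-t>\tau$.}
For $u\leq x+\tau$, the term $h(u-x)$ in $G(x,u)$ is zero. Because
$\partial_yG(x,y)=0$, we get
\[
 G(x,u)=G(x,y)-\Delta(u),\qquad u\in[-2,2]\cap[x-k,x+\tau],
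\]
with $\Delta$ as in Lemma~\ref{lem:tangent}. Alternative (a) of that lemma
contradicts the choice of $y$ as the largest minimizer. Under alternative (b),
either $x-k\leq y_-<y$, or else $y_-<x-k$ and then $y<y_+<x+\tau$. In both
cases one of $y_\pm$ lies in $[x-k,x+\tau]$, and the gap there is smaller than
$G(x,y)$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:endpoint} covers $k\leq1$, and $k>3$ reduces to $k=3$.
For $1<k\leq3$, Propositions~\ref{prop:construction} and~\ref{prop:formulas}
give $\pi_k\in\M_k$ with the stated maps; note that $a=1$ when $k=3$. For any
$\pi\in\M_k$, the term $F(x)(y-x)$ in \eqref{eq:gap} integrates to zero, so
\[
 \int h_\tau(y-x)\dd\pi=\int\phi\dd\mu+\int\psi\dd\nu+\int G\dd\pi.
\]
The last integral is nonnegative by Theorem~\ref{thm:dual}. It is zero for
$\pi=\pi_k$, by the choice of $\phi$ and Lemma~\ref{lem:contact}. Thus $\pi_k$
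minimizes every cost \eqref{eq:hinge}, and hence every $h\in\Hc$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For all $1<k\leq3$, the optimizer is given by \eqref{eq:tail} and
\eqref{eq:left-maps}, and one argument proves its optimality. The threshold
$k=2$ only decides whether $D$ or $U$ reaches the discontinuity $1-k$ of the
residual density. It changes the formulas on $[-1,a]$ but plays no role in the
dual inequality.

\begin{remark}[Where the marginals enter]
Besides the regularity and monotonicity of the maps and the bound
$U(b)>1-k$, Section~\ref{sec:optimality} uses three facts about the coupling.
These are the relation $U'=2q$ for $x>a$, the comparisons for $w$ in
Lemma~\ref{lem:w} together with $w<k$, and the estimate \eqref{eq:key}. We
derived all three from the uniform densities and make no claim about them for
other marginals.
\end{remark}

\end{document}
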